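# Free time problems whose smooth dual has no Borel primal

Claude

*Autonomous unpublished manuscript*

**Summary.** Nour proved that the minimum cost of a free time control problem is the upper envelope of the Lipschitz subsolutions of the Hamilton-Jacobi equation, and also of the smooth ones. We examine three of his hypotheses: time has a positive price, velocities grow linearly, and the terminal cost is bounded below.

When time is free of charge, we construct for each $k\in\{1,2,\dots,\infty\}$ a family of smooth, compactly supported vector fields in $\mathbb R^5$ for which nonsmooth duality is exact, while the value of the $C^k$ dual is not a Borel function of the field. We then locate the exact growth threshold for duality. For a quadratic system with a semialgebraic state constraint, the dual value can be a non-Borel function of one real parameter. A last example, with continuous dynamics and an unbounded target, concerns the terminal cost.

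In each case, no relaxation closes the duality gap if its generalized flows form a standard Borel space and its constraints and cost are Borel.

**Key words:** free time problems, duality gap, Hamilton-Jacobi inequalities, generalized flows, Lyapunov functions, analytic sets

## 1 Introduction

Nour [13] studies the case $\kappa=1$ of the problem

$$(P_\kappa)\ \begin{cases}\text{Minimize } \kappa T+\ell(x(T)),\quad T\in[0,+\infty[,\\ \dot x(t)\in F(x(t))\ \text{ a.e. } t\in[0,T],\quad x(0)=x_0,\\ x(t)\in A\ \ \forall t\in[0,T],\quad x(T)\in C.\end{cases}$$

Throughout, $A,C\subset\mathbb R^n$ are closed and $\ell:C\to\mathbb R\cup\{+\infty\}$ is lower semicontinuous. The multifunction $F$ is locally bounded, with closed graph and nonempty compact convex values. Some admissible trajectory is assumed to have finite cost.

A *subsolution* is a locally Lipschitz function $\varphi:\mathbb R^n\to\mathbb R$ such that $\varphi\le\ell$ on $C$ and

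$$\kappa+\langle\zeta,v\rangle\ge0\qquad\forall x\in A,\ \ \forall\zeta\in\partial_L\varphi(x),\ \ \forall v\in F(x),$$

where $\partial_L$ is the limiting subdifferential. Let $D_{\rm Lip}$ be the supremum of $\varphi(x_0)$ over all subsolutions, and $D_k$ the supremum over those of class $C^k$. The generalized gradient is the convex hull of $\partial_L\varphi$, so the chain rule [6] gives

$$\varphi(x(0))\le\kappa T+\varphi(x(T))\tag{1}$$

along every trajectory in $A$. Hence $D_\infty\le\dots\le D_1\le D_{\rm Lip}\le\inf(P_\kappa)$.

**Theorem A** ([13, Theorem 1 and Corollary 2]; see also [7]). *If $C$ is compact, $\ell$ is bounded below and $F$ has linear growth, then $\min(P_1)=D_{\rm Lip}=D_1$.*

On a finite horizon, Vinter [14] had obtained smooth duality by minimizing over *generalized flows*, which are Radon measures. Nour reports Vinter's view that this method does not carry over to an infinite horizon.

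Duality gaps on an infinite horizon are known; see Fantuzzi and Goluskin [8, Examples 2.3 and 2.4]. A gap might only mean, however, that the primal problem has too few competitors. For unbounded controls, for instance, one obtains strong duality by admitting measures on a compactification [5]. We ask whether Theorem A survives the removal of its hypotheses once the notion of trajectory is suitably enlarged.

**Definition.** Let $D$ be a function on a Polish space $\Lambda$ of data. A *Borel primal* for $D$ consists of a standard Borel space $W$ and a Borel function $J:\Lambda\times W\to[-\infty,+\infty]$ such that

$$D(\lambda)=\inf_{w\in W}J(\lambda,w)\qquad\forall\lambda\in\Lambda.$$

Constraints are encoded by the value $+\infty$. No linearity, compactness or attainment is required. The elements of $W$ may be arcs, chains of arcs with jumps, Radon measures on a metrizable compactification, distributions, or sequences of such objects priced by a lower limit. The definition does not cover objects that fail to form a standard Borel space, such as general finitely additive measures.

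Let $\Delta=\{0,1\}^{\mathbb N}$, identified with the ternary Cantor set in $[0,1]$. Let $Q\subset\Delta$ consist of the sequences with finitely many ones. Let $\mathcal K$ be the space of nonempty compact subsets of $\Delta$, with the Hausdorff metric. Our main result separates smooth from nonsmooth duality.

**Theorem 1.** *Let $k\in\{1,2,\dots,\infty\}$. There exist $x_0,x_1\in\mathbb R^5$ and a continuous map $K\mapsto f_K$, from $\mathcal K$ to the $C^\infty$ vector fields supported in a fixed ball, with the following property. For $F=\{f_K\}$, $A=\mathbb R^5$, $C=\{x_0,x_1\}$, $\ell(x_0)=1$ and $\ell(x_1)=0$,*

$$\min(P_0)=D_{\rm Lip}=1\ \text{ for every }K,\qquad D_k=\begin{cases}0&\text{if }K\subset Q,\\ 1&\text{otherwise.}\end{cases}$$

*If $k$ is finite, a subsolution of class $C^{k-1,1}_{\rm loc}$ attains the value $1$ for every $K$.*

These data satisfy all the hypotheses of Theorem A. Only the term $T$ has been removed from the cost. In the next two results it is restored.

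**Theorem 2.** *Let $\kappa=1$. Let $g$ be continuous and nondecreasing on $[0,+\infty[$, with $g(r)\ge1+r$, and consider the condition*

$$v\in F(x)\ \Longrightarrow\ \|v\|\le g(\|x\|).\tag{G}$$

*(a) If $\int_0^\infty dr/g=\infty$, (G) holds and $\ell$ is bounded below, then $\min(P_1)=D_{\rm Lip}=D_1$.*

*(b) If $\int_0^\infty dr/g<\infty$, there are constants $M'<M$ and smooth planar control systems satisfying (G), depending continuously on $K\in\mathcal K$, such that, with $A=\mathbb R^2$, we have $\min(P_1)=M$ for all $K$. Moreover $D_\infty=M$ if $K$ is uncountable, and $D_{\rm Lip}\le M'$ if $K$ is countable.*

*(c) There are a closed semialgebraic set $A$ and a system*

$$\dot x=\sum_{i=0}^5u_if_i(x,\lambda),\qquad |u_i|\le1,\quad\lambda\in[0,1],$$

*where the $f_i$ are polynomials with integer coefficients, of degree at most two in $x$, such that $\min(P_1)=4$ for all $\lambda$. Moreover there is a Borel map $K\mapsto\lambda(K)$ such that, at $\lambda(K)$, $D_\infty=4$ if $K$ is uncountable and $D_{\rm Lip}\le\pi$ if $K$ is countable.*

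*In (b) and (c), the data $x_0$, $C$ and $\ell$ are fixed, and $C$ has two points.*

**Theorem 3.** *Let $\kappa=1$, $A=\mathbb R^2$, $x_0=(0,-1)$, $C=[0,+\infty[\times\{-1,1\}$ and $\ell(s,p)=\frac{1-p}2-s$. There are bounded continuous functions $a_K$, depending continuously on $K\in\mathcal K$ in the uniform norm, such that $F(s,p)=\{(1,a_K(p))\}$ gives $\min(P_1)=1$ for all $K$. Moreover $D_\infty=1$ if $K$ contains a strictly increasing sequence, and $D_{\rm Lip}=0$ otherwise.*

Under the substitution $\psi=\varphi+s$, Theorem 3 concerns Vinter's own time-dependent dual, with the horizon $[0,1]$ replaced by $[0,+\infty[$. The following consequence therefore gives a precise form to his remark.

**Corollary 1.** *Let $D$ be $D_k$ in Theorem 1, or any of the dual values in Theorems 2(b), 2(c) and 3. The set of parameters for which $D$ is less than the minimum cost is not analytic. Consequently $D$ is not a Borel function, and it has no Borel primal.*

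**Corollary 2.** *Fix $k\in\{1,\dots,\infty\}$, and take the ball and the points of Theorem 1. Among the smooth fields $f$ supported in that ball, those admitting $\varphi\in C^k$ with $\langle\nabla\varphi,f\rangle\ge0$ and $\varphi(x_0)>\varphi(x_1)$ form a complete analytic set.*

The closest earlier work concerns Lyapunov functions. Bacciotti and Rosier [3] and Fathi and Pageault [9] give systems whose Lyapunov functions have limited regularity or cannot be smoothed. Auslander [1] and Auslander and Seibert [2] describe continuous Lyapunov functions through transfinite prolongations. That phenomenon, in the classical form of a Cantor function on the zero set of a scalar field, is the starting point of Section 3. Korda [12] proves an obstruction of a different kind, the undecidability of Lyapunov stability. Our source of non-Borel sets is Hurewicz's theory of countable compact sets [10].

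To our knowledge, none of the earlier examples excludes a repair of duality by a better primal problem, and the non-Borel character of these dual values is new. Theorem 2(a) is a routine truncation, included because it makes (b) sharp. We do not claim that the dimensions are minimal.

Sections 2, 3 and 4 contain the proofs of the three theorems, and Section 5 those of the corollaries.

## 2 Proof of Theorem 1

We first attach to each $\beta\in\Delta$ a function $\varphi_\beta$ on the plane. We then study the order relation common to the $\varphi_\beta$ with $\beta\in K$, and finally realize this relation by the orbits of a vector field.

For a finite binary word $v$, let $|v|$ be its length and $N(v)$ its number of ones. Put $m_v(\beta)=1$ if $v$ is a prefix of $\beta$, and $m_v(\beta)=0$ otherwise. Thus $m_\emptyset=1$ and $m_v=m_{v0}+m_{v1}$.

Write $z=(x,y)\in\mathbb R^2$ and $S=\,]-2,2[^2$. Let $(y_j)_{j\ge1}$ be dense in $[0,1]$. For each pair $(j,v)$ choose two closed discs of a common radius $r_{j,v}\le2^{-j-|v|}$, with centers $P_{j,v}$ and $P'_{j,v}$ on the line $y=y_j$. We take all the discs pairwise disjoint and inside the strip $0<x<1$, by placing them over disjoint intervals. For a small $\varepsilon>0$, set

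$$\nu_{j,v}=\frac{\varepsilon\,r_{j,v}^{\,k-1}}{j+N(v)}\quad\text{if }k<\infty,\qquad \nu_{j,v}=\varepsilon\,r_{j,v}^{\,j+N(v)}\quad\text{if }k=\infty.$$

Let $\rho$ be smooth, compactly supported in the open unit disc, and equal to $1$ near the origin. Put $\rho_1=x\rho$ and $\rho_2=y\rho$. Omitting the indices $(j,v)$ from $\nu,r,P,P'$, define

$$\varphi_\beta(z)=y+\sum_{j,v}\nu r\Big[m_v(\beta)\rho_1\big(\tfrac{z-P}r\big)+m_{v0}(\beta)\rho_1\big(\tfrac{z-P'}r\big)+m_{v1}(\beta)\rho_2\big(\tfrac{z-P'}r\big)\Big].\tag2$$

**Lemma 1.** *For small $\varepsilon$, the following hold.*

1. *The map $(\beta,z)\mapsto\varphi_\beta(z)$ is continuous, $\varphi_\beta-y$ is $\frac12$-Lipschitz, and $\varphi_\beta(0,y)=y$.*
2. *If $k$ is finite, every $\varphi_\beta$ is of class $C^{k-1,1}$.*
3. *If $\beta\notin Q$, then $\varphi_\beta$ is of class $C^k$.*

*Proof.* The terms of (2) have disjoint supports, which avoid the line $x=0$. The term $(j,v)$ vanishes unless $v$ is a prefix of $\beta$. Its derivatives of order $i$ are bounded by $c_i\nu r^{1-i}$, where $c_i$ depends only on $\rho$ and $i$. Since $\nu\le\varepsilon$ and $r\to0$, the first assertion follows.

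For finite $k$, these bounds tend to zero when $i<k$, and are at most $c_k\varepsilon/(j+N(v))$ when $i=k$. This gives the second assertion.

If $\beta\notin Q$, then for each $n$ only finitely many pairs $(j,v)$, with $v$ a prefix of $\beta$, satisfy $j+N(v)\le n$. The series therefore converges in $C^i$ for every finite $i\le k$. □

**Lemma 2.** *Let $K\in\mathcal K$ with $K\subset Q$, and let $\varphi\in C^k(\mathbb R^2)$. Suppose that for $z,z'\in S$,*

$$\varphi_\beta(z)=\varphi_\beta(z')\ \ \forall\beta\in K\quad\Longrightarrow\quad\varphi(z)=\varphi(z').\tag3$$

*Then $\varphi(0,1)=\varphi(0,0)$.*

*Proof.* Fix $j$ and drop it from the indices of $\nu,r,P,P'$. Put $O=(0,y_j)$ and $\gamma=\partial_y\varphi(O)$. Since the $y_j$ are dense, it suffices to show that $\gamma=0$.

On neighborhoods of $P_v$ and $P'_v$ independent of $\beta$, the function $\varphi_\beta$ is affine. It takes the value $y_j$ at both centers, and

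$$\nabla\varphi_\beta(P_v)=(\nu_vm_v,\ 1),\qquad\nabla\varphi_\beta(P'_v)=(\nu_vm_{v0},\ 1+\nu_vm_{v1}).$$

Write $(P;e)\sim(\tilde P;\tilde e)$ if $\varphi_\beta(P+te)=\varphi_\beta(\tilde P+t\tilde e)$ for all small $t$ and all $\beta\in K$. By (3), this relation implies $\langle\nabla\varphi(P),e\rangle=\langle\nabla\varphi(\tilde P),\tilde e\rangle$. With $\mu_v:=\partial_x\varphi(P_v)/\nu_v$, we obtain successively:

| Relation | Consequence |
|---|---|
| $(P_v;(0,1))\sim(O;(0,1))$ | $\partial_y\varphi(P_v)=\gamma$ |
| $(P_\emptyset;(1/\nu_\emptyset,0))\sim(O;(0,1))$ | $\mu_\emptyset=\gamma$ |
| $(P'_v;(1,0))\sim(P_{v0};(\nu_v/\nu_{v0},0))$ | $\partial_x\varphi(P'_v)=\nu_v\mu_{v0}$ |
| $(P'_v;(0,1))\sim(P_{v1};(\nu_v/\nu_{v1},1))$ | $\partial_y\varphi(P'_v)=\gamma+\nu_v\mu_{v1}$ |
| $(P'_v;(1,1))\sim(P_v;(1,1))$ | $\mu_v=\mu_{v0}+\mu_{v1}$ |

If $v$ is a prefix of no element of $K$, then $(P_v;(1,0))\sim(P_v;(0,0))$, so $\mu_v=0$.

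We next estimate $\mu_v$. Let $w(x,y)=\varphi(x,y)-\varphi(0,y)$. On an open annulus inside the disc centered at $P_v$, every $\varphi_\beta$ equals $y$. By (3), $w$ vanishes on this annulus, together with its derivatives. Taylor's formula and the uniform continuity of these derivatives on $\bar S$ give, as $r_v\to0$,

$$\nu_v\mu_v=\partial_xw(P_v)=o(r_v^{\,i-1})\qquad\text{for every finite }i\text{ with }1\le i\le k.$$

Along the prefixes of any $\beta\in Q$, the number $N(v)$ is eventually constant. The definition of $\nu_v$ then shows that

$$\mu_v\to0\quad\text{along the prefixes of each }\beta\in Q.\tag4$$

Suppose that $\gamma\ne0$. Let $\mathcal T$ be the tree of words $v$ such that $\mu$ is nonzero at $v$ and at all its prefixes. It contains the empty word, and by additivity each of its nodes has a child in $\mathcal T$. Its infinite branches therefore form a nonempty closed set. This set is contained in $K$, because $K$ is closed and each node of $\mathcal T$ is a prefix of an element of $K$.

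Being countable and compact, the set of branches has an isolated point $\beta$. For every sufficiently long prefix $v$ of $\beta$, the child of $v$ that leaves $\beta$ is outside $\mathcal T$, so $\mu$ vanishes there. Hence $\mu_v$ is eventually a nonzero constant along $\beta$. This contradicts (4). □

We now construct the field on $\mathbb R^5=\mathbb R^2\times\mathbb R^3$. Let $\chi$ be smooth and nondecreasing, with $\chi(s)=0$ for $s\le0$ and $\chi(s)=1$ for $s\ge1$. Let $\iota(\xi)=(\xi-c)/\|\xi-c\|^2$, where $c=(0,9,0)$. For $s\in\mathbb R$ and $p,q\in\mathbb R^2$ with $\|q-p\|<8$, put

$$\Theta(p,q,s)=\big(p+\chi(s)(q-p),\ \iota(s,q-p)\big).$$

The second component determines $s$ and $q-p$, and the first then determines $p$. So $\Theta$ is a diffeomorphism onto an open set $\Omega$. This set is disjoint from $\mathbb R^2\times\{0\}$, the set $\Theta(S\times S\times\mathbb R)$ is bounded, and

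$$\lim_{s\to-\infty}\Theta(p,q,s)=(p,0),\qquad\lim_{s\to+\infty}\Theta(p,q,s)=(q,0).\tag5$$

Define

$$h_K(p,q)=\max\Big\{0,\ \min_{\beta\in K}\big(\varphi_\beta(q)-\varphi_\beta(p)\big)\Big\},\qquad U_K=\{(p,q,s)\in S\times S\times\mathbb R:\ h_K(p,q)>0\}.$$

By Lemma 1, $h_K(p,q)$ is continuous and bounded on $\mathcal K\times\bar S\times\bar S$.

**Lemma 3.** *There are smooth fields $f_K$ on $\mathbb R^5$, continuous in $K$ for the $C^\infty$ topology, such that $f_K$ is a positive multiple of $\Theta_*\partial_s$ on $\Theta(U_K)$ and vanishes elsewhere.*

*Proof.* Enumerate the open balls $B_i$ with rational center and radius whose closures lie in $S\times S\times\mathbb R$. Let $b_i\ge0$ be smooth and positive exactly on $B_i$. The field $Y_i=\Theta_*(b_i\partial_s)$, extended by zero, is smooth on $\mathbb R^5$. Scale $b_i$ so that $\|Y_i\|_{C^i}\le2^{-i}$, and put

$$f_K=\sum_i\Big(\min_{\bar B_i}h_K\Big)Y_i.$$

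The coefficients are bounded and continuous in $K$, and the series converges in every $C^n$ norm, uniformly in $K$. The balls with a positive coefficient have union $U_K$. □

Take $x_0=((0,1),0)$ and $x_1=((0,0),0)$. Since $x_0$ is an equilibrium of the smooth field $f_K$, we have $\min(P_0)=1$.

*The lower bounds.* Fix $\beta\in K$. Let $\vartheta$ be a smooth function on $\mathbb R^2$, equal to $1$ on the disc of radius $6$ and to $0$ outside the disc of radius $7$. At a point $(z,e)=\Theta(p,q,s)$ of $\Omega$, set

$$\Phi(z,e)=\varphi_\beta(z)+\vartheta(q-p)\big[(1-\chi(s))\varphi_\beta(p)+\chi(s)\varphi_\beta(q)-\varphi_\beta(z)\big].$$

Outside $\Omega$, set $\Phi(z,e)=\varphi_\beta(z)$. The bracket vanishes for $s\notin[0,1]$. The correction is thus supported in $\mathbb R^2\times\iota([0,1]\times\bar B(0;7))$, a closed subset of $\mathbb R^5$ contained in $\Omega$. Hence $\Phi$ has the same local regularity as $\varphi_\beta$.

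On $U_K$ we have

$$\partial_s(\Phi\circ\Theta)=\chi'(s)\big(\varphi_\beta(q)-\varphi_\beta(p)\big)\ge0.$$

So $\langle\nabla\Phi,f_K\rangle\ge0$ wherever $\Phi$ is differentiable. As $f_K$ is continuous, this inequality extends to the generalized gradient, which contains $\partial_L\Phi$. Finally $\Phi(x_0)=1$ and $\Phi(x_1)=0$. By Lemma 1, this proves $D_{\rm Lip}=1$, the last assertion of the theorem, and $D_k=1$ when $K\not\subset Q$.

*The upper bound.* Let $K\subset Q$, let $\Phi$ be a $C^k$ subsolution, and put $\varphi=\Phi(\cdot,0)$. If $p,q\in S$ and $h_K(p,q)>0$, then $\Phi(\Theta(p,q,s))$ is nondecreasing in $s$. By (5), $\varphi(p)\le\varphi(q)$.

Now suppose that $p,q\in S$ and $\varphi_\beta(p)=\varphi_\beta(q)$ for all $\beta\in K$. Lemma 1 gives $h_K(p,q+(0,t))\ge t/2$ for $t>0$. Letting $t\to0$ we get $\varphi(p)\le\varphi(q)$, and by symmetry equality holds. So (3) is satisfied, and Lemma 2 yields $\Phi(x_0)=\Phi(x_1)\le0$. The zero function is a subsolution, so $D_k=0$. This proves Theorem 1. □

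**Remark.** For $k=\infty$, the estimates of Lemma 1 show that $\varphi_\beta\in C^i$ as soon as $\beta$ has at least $i$ ones. The choice $K=\{0^\infty\}\cup\{0^n1^n0^\infty:n\ge1\}$ therefore gives a single smooth field with $D_i=1$ for every finite $i$ and $D_\infty=0$.

## 3 The growth condition

*Proof of Theorem 2(a).* Let $\omega$ be a lower bound for $\ell$ and let $V=\inf(P_1)$. Choose $R>\|x_0\|$ with $\int_{\|x_0\|}^Rdr/g>V-\omega+1$. Let $\Sigma=\{R\le\|x\|\le R+1\}$, and let $\Pi$ be the projection onto $\bar B(0;R+1)$.

Replace $F$ by $F\circ\Pi$, $A$ by $A\cap\bar B(0;R+1)$, and $C$ by $(C\cap\bar B(0;R))\cup\Sigma$. Redefine $\ell$ to be $\omega$ on $\Sigma$. The new problem satisfies the hypotheses of Theorem A. In either problem, an admissible trajectory of cost less than $V+1$ has $T<V-\omega+1$, and so stays in the open ball of radius $R$. The two problems thus have the same value and the same minimizers.

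Let $\varphi$ be a $C^1$ subsolution of the new problem, and let $\varepsilon>0$. Take a smooth $\theta$, constant on $]-\infty,\omega]$, with $0\le\theta'\le1$ and

$$\max(t,\omega)-\varepsilon\le\theta(t)\le\max(t,\omega).$$

Then $\theta\circ\varphi$ is constant on $\Sigma$. Redefined as that constant outside $\bar B(0;R+1)$, it is a $C^1$ subsolution of the original problem, with value at least $\varphi(x_0)-\varepsilon$ at $x_0$. □

For (b) and (c) we need a smoothing result that makes no growth assumption.

**Lemma 4.** *Let $u:A\to\mathbb R$ be continuous and constant along every trajectory of $F$ in $A$. For each $\varepsilon>0$ there is $\varphi\in C^\infty(\mathbb R^n)$ with $|\varphi-u|\le\varepsilon$ on $A$ and $1+\langle\nabla\varphi(x),v\rangle\ge0$ for all $x\in A$ and $v\in F(x)$.*

*Proof.* Let $(\chi_i)_{i\ge1}$ be a locally finite smooth partition of unity with compact supports, and let $A_i=A\cap\operatorname{supp}\chi_i$. Choose $0<\delta_i\le\varepsilon$ with $\delta_i|\langle\nabla\chi_i(x),v\rangle|\le2^{-i-1}$ for $x\in A_i$ and $v\in F(x)$.

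Apply Theorem A with state constraint and target $A_i$ and terminal cost $2u$, after composing $F$ with the projection onto a ball containing $A_i$. The minimum cost from $x\in A_i$ is $2u(x)$. By continuity and compactness, there are finitely many $C^1$ subsolutions $\psi_{i,l}$ whose maximum is within $\delta_i/2$ of $2u$ on $A_i$.

For large $L$, the function $\psi_i=L^{-1}\log\sum_le^{L\psi_{i,l}}$ is within $\delta_i$ of $2u$ on $A_i$. Its gradient is a convex combination of the $\nabla\psi_{i,l}$, so $\langle\nabla\psi_i,v\rangle\ge-1$ there. If $A_i$ is empty, take $\psi_i=0$.

Put $\psi=\frac12\sum_i\chi_i\psi_i$. On $A$ we have $|\psi-u|\le\varepsilon/2$ and, since $\sum_i\nabla\chi_i=0$,

$$\langle\nabla\psi,v\rangle=\tfrac12\sum_i\chi_i\langle\nabla\psi_i,v\rangle+\tfrac12\sum_i(\psi_i-2u)\langle\nabla\chi_i,v\rangle\ge-\tfrac34.$$

By Whitney's theorem [15], $\psi$ and its gradient can be approximated by a smooth function and its gradient within any positive continuous tolerance. Since $F$ is locally bounded, this gives $\varphi$. □

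Consider now a *base system* $\dot X=\sum_{i\ge1}u_if_i(X)$, $|u_i|\le1$, with finitely many smooth fields, a closed constraint set $A_0$, and distinct points $X_0,X_1\in A_0$. By a *first integral* we mean a continuous function on $A_0$ that is constant along the trajectories in $A_0$.

Let $\gamma$ be smooth and positive on $\mathbb R$, with $\tau:=\int_0^\infty d\sigma/\gamma<\infty$, and let $M>2\tau$. The *accelerated problem* is $(P_1)$ for

$$\dot X=\sigma\sum_{i\ge1}u_if_i(X),\qquad\dot\sigma=u_0\gamma(\sigma),\qquad|u_i|\le1,$$

with $A=A_0\times\mathbb R$, $x_i=(X_i,0)$, $C=\{x_0,x_1\}$, $\ell(x_0)=M$ and $\ell(x_1)=0$.

**Lemma 5.** *The accelerated problem has the following properties.*

1. *If no base trajectory in $A_0$ joins $X_0$ to $X_1$, then $\min(P_1)=M$.*
2. *If some first integral separates $X_0$ from $X_1$, then $D_\infty=M$.*
3. *If no first integral separates them, then $D_{\rm Lip}\le2\tau$.*

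*Proof.* On a compact time interval $\sigma$ is bounded. So the $X$-component of an accelerated trajectory is a base trajectory after a linear change of time. This proves the first assertion.

For the second, normalize the first integral $U$ so that $U(X_0)=M$ and $U(X_1)=0$. Apply Lemma 4 to $u(X,\sigma)=U(X)$. Then $\varphi-\varepsilon$ is a subsolution with value at least $M-2\varepsilon$ at $x_0$.

For the third, let $\varphi$ be any subsolution. Applying (1) in both directions gives

$$|\varphi(X,\sigma)-\varphi(X,\sigma')|\le\int_\sigma^{\sigma'}\frac{ds}{\gamma(s)}\qquad(X\in A_0,\ \ 0\le\sigma\le\sigma').$$

As $\sigma\to\infty$, the functions $\varphi(\cdot,\sigma)$ therefore converge uniformly on $A_0$ to a continuous function $U$ with $|U-\varphi(\cdot,0)|\le\tau$. If a base trajectory in $A_0$ joins $X$ to $X'$ in time $T$, then (1) gives $|\varphi(X,\sigma)-\varphi(X',\sigma)|\le T/\sigma$ for $\sigma>0$. So $U$ is a first integral. Hence $U(X_0)=U(X_1)$ and $\varphi(x_0)\le\varphi(x_1)+2\tau\le2\tau$. □

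We shall use two classical facts. A continuous function on an interval that is locally constant off a countable closed set takes countably many values, and so is constant. On the other hand, an uncountable $K\in\mathcal K$ carries a nonatomic probability measure $\mu$. The function $\theta_K(p)=\mu(]p,\infty[)$ is then continuous, locally constant off $K$, equal to $1$ for $p\le0$, and equal to $0$ for $p\ge1$.

*Proof of Theorem 2(b).* Apply the series construction of Lemma 3 on $\mathbb R$ to the function $\min(1,\operatorname{dist}(\cdot,K))$. After scaling, it gives smooth functions $c_K:\mathbb R\to[0,\frac12]$, continuous in $K$, with zero set $K$.

Take the base system $\dot X=u_1c_K(X)$ on $A_0=\mathbb R$, with $X_0=-1$ and $X_1=2$. No trajectory crosses $K$. The first integrals are the continuous functions that are locally constant off $K$, so one of them separates $X_0$ from $X_1$ exactly when $K$ is uncountable.

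Choose a smooth $\gamma$ with $g(|\sigma|)/4\le\gamma(\sigma)\le g(|\sigma|)/2$. Then $\tau<\infty$, and the accelerated velocities have norm at most $|\sigma|/2+g(|\sigma|)/2\le g(\|x\|)$. Lemma 5 applies with $M=3\tau$ and $M'=2\tau$. □

*Proof of Theorem 2(c).* We replace $c_K$ by a polynomial mechanism that reads $K$ from the parameter $\lambda$. The state is

$$X=(p,y,m,a,b,w)\in\mathbb R^5\times(\mathbb C\times\mathbb C\times\mathbb R\times\mathbb C)=\mathbb R^{12},$$

and the base system is

$$\dot p=bu_1,\quad\dot m=au_2,\quad\dot a=u_3,\quad\dot b=u_4,\quad\dot y=u_5,$$
$$\dot w=u_5\,\big(iw_1,\ 2iyw_2,\ 2yw_3,\ 2i\lambda yw_3w_4\big).$$

Let $\mathbf 1=(1,1,1,1)$ and

$$\Gamma=\{(p,y,w):\ w_2=1,\ \ \operatorname{Re}w_4\ge0,\ \ y^2(p-\operatorname{Re}w_1)^2\le16,\ \ y^2p^2\ge1\}.$$

The closed semialgebraic set $A_0$ is defined by three conditions:

- $0\le y\le m$;
- $a=0$ or $(y,w)=(0,\mathbf 1)$;
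- $b=0$ or $(p,y,w)\in\Gamma$.

Put $X[p]=(p,0,0,0,0,\mathbf 1)$, $X_0=X[-1]$ and $X_1=X[1]$. On a trajectory in $A_0$ the variable $y$ is bounded, so the last inequality defining $\Gamma$ forces $\dot p=0$ whenever $p$ is near $0$. Thus $X_1$ is not reachable from $X_0$, for any $\lambda$.

Along each trajectory we have $w=\mathcal W(y,\xi)$ for a constant $\xi$, where

$$\mathcal W(y,\xi)=\big(\xi_1e^{iy},\ \xi_2e^{iy^2},\ \xi_3e^{y^2},\ \xi_4\exp(i\lambda\xi_3(e^{y^2}-1))\big).$$

This equation determines $\xi$ as a continuous function of $(y,w)$. For $n\ge1$ put

$$t_n=\sqrt{2\pi n},\qquad q_n=e^{2\pi n}-1,\qquad I_n=\{p:\ |p-\cos t_n|\le4/t_n,\ \ |p|\ge1/t_n\}.$$

For $y\ge0$ we then have

$$(p,y,\mathcal W(y,\mathbf 1))\in\Gamma\iff\text{for some }n\ge1,\ \ y=t_n,\ \ \cos(\lambda q_n)\ge0\ \text{ and }\ p\in I_n.\tag6$$

Given $K$, let $J_0=[0,1]$. Let $J_n$ be the leftmost interval $\{\lambda:|\lambda q_n-\pi l|\le\frac12\}$ contained in $J_{n-1}$, where the integer $l$ is required to be even if $I_n\cap K=\emptyset$ and odd otherwise. Such an interval exists because $q_n|J_{n-1}|>500$. The common point $\lambda(K)$ of the $J_n$ satisfies

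$$\cos(\lambda(K)q_n)\ge0\iff I_n\cap K=\emptyset.\tag7$$

Each condition $I_n\cap K=\emptyset$ is open in $K$, so $K\mapsto\lambda(K)$ is Borel.

**Lemma 6.** *For $\lambda=\lambda(K)$, some first integral separates $X_0$ from $X_1$ if and only if $K$ is uncountable.*

*Proof.* Suppose that $I_n\cap K=\emptyset$, and let $p,p'$ lie in an interval contained in $I_n$. Starting from $X[p]$, raise $a$ to $1$, raise $m$ to $t_n$, and return $a$ to $0$. Then raise $y$ to $t_n$. By (6) and (7), we may raise $b$ to $1$ and move $p$ to $p'$. Undoing the other steps, we reach $X[p']$ without leaving $A_0$.

Let $p\in[-1,1]\setminus(K\cup\{0\})$. Since $t_{n+1}-t_n\le\pi/t_n$, there are arbitrarily large $n$ with $|p-\cos t_n|\le\pi/t_n$. For such $n$ large enough, $p$ is interior to $I_n$ and $I_n$ misses $K$. So for every first integral $U$, the function $p\mapsto U(X[p])$ on $[-1,1]$ is locally constant off $K\cup\{0\}$. If $K$ is countable, it is constant.

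Now let $K$ be uncountable, and define

$$E=\{(m,\xi):\ (p,y,\mathcal W(y,\xi))\in\Gamma\text{ for some }p\in K\text{ and some }y\text{ with }0\le y\le m\}.$$

By compactness, $E$ is closed. By (6) and (7), it is disjoint from $\{\xi=\mathbf 1\}$. Choose a continuous function $H(m,\xi)$ equal to $0$ on $E$ and to $1$ on $\{\xi=\mathbf 1\}$, and put

$$U(X)=\theta_K(p)\,H(m,\xi).$$

Then $U$ is continuous, $U(X_0)=1$ and $U(X_1)=0$.

Consider a trajectory in $A_0$. If $\xi=\mathbf 1$, then $H=1$ along it. If $\xi\ne\mathbf 1$, then $(y,w)$ never equals $(0,\mathbf 1)$, so $a=0$ and $m$ is constant. In both cases $H$ is constant, and we may assume that it is nonzero.

Then $(m,\xi)\notin E$ at all times. At a time when $p\in K$ we therefore have $(p,y,w)\notin\Gamma$. Since $\Gamma$ is closed, $b=0$ and $p$ is constant at nearby times. At a time when $p\notin K$, the function $\theta_K$ is constant near $p$. So $\theta_K(p(t))$ is locally constant in $t$, and $U$ is a first integral. □

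Apply Lemma 5 with $\gamma(\sigma)=1+\sigma^2$, $\tau=\pi/2$ and $M=4$. This proves (c), apart from the bound on the degree, with a polynomial system in $\mathbb R^{13}$.

We lower the degree by the standard introduction of monomials (see [4], [11]). Our system has degree at most two in each variable. Let $Z(x)=(x^\alpha)_{\alpha\in\{0,1,2\}^{13}}$. In the identity

$$\frac{d}{dt}x^\alpha=\sum_j\alpha_jx^{\alpha-e_j}\dot x_j,$$

both $x^{\alpha-e_j}$ (for $\alpha_j\ge1$) and $\dot x_j$ are linear in $Z(x)$. This defines a quadratic system with integer coefficients, tangent to the image of $Z$.

Take the closed semialgebraic set $Z(A)$ as state constraint, and transport $x_0$, $C$ and $\ell$ by $Z$. Admissible trajectories correspond under $Z$. By the chain rule, subsolutions correspond under composition with $Z$ and with its linear left inverse. All primal and dual values are thus unchanged. This proves Theorem 2. □

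## 4 Vinter's dual on an infinite horizon

*Proof of Theorem 3.* Let $\hat K=K\cup\{-1,1\}\cup\{-1+2^{-n}:n\ge1\}$. This set is compact and nowhere dense. We call the bounded components of its complement *gaps*. Define

$$a_K(p)=\sqrt{(p-\alpha)(\beta-p)}\quad\text{on each gap }]\alpha,\beta[,\qquad a_K=0\quad\text{elsewhere}.$$

The functions $a_K^2$ are $2$-Lipschitz and supported in $[-1,1]$. They converge pointwise when $K$ converges in $\mathcal K$. Hence $K\mapsto a_K$ is continuous in the uniform norm.

Crossing a gap takes time $\int_\alpha^\beta dp/a_K=\pi$. Infinitely many gaps separate $-1$ from any $p>-1$, so a trajectory from $x_0$ keeps $p=-1$. Its cost is $T+1-T$, and $\min(P_1)=1$.

Suppose that $K$ contains no strictly increasing sequence. Then neither does $\hat K$. Let $\varphi$ be a subsolution and put $\psi=\varphi+s$. By (1), $\psi$ is nondecreasing along trajectories. The set

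$$B=\{p\in[-1,1]:\ \psi(s,p)\le0\ \ \forall s\ge0\}$$

is closed and contains $1$. Let $b=\min B$. If $b>-1$, there is a gap with $\alpha<b\le\beta$. Every point of $]\alpha,b[$ reaches $b$ in finite time, and so belongs to $B$, a contradiction. Thus $b=-1$ and $\varphi(x_0)\le0$. Since $-s$ is a subsolution, $D_{\rm Lip}=0$.

Suppose instead that $K$ contains a strictly increasing sequence, with limit $b$. Then a sequence of gaps increases to $b$. In each of these gaps choose a smooth, compactly supported function with values between $0$ and $1/a_K$ and with integral $1$. Let $\tau$ be the primitive of their sum with $\tau(-1)=0$. It is smooth on $]-\infty,b[$, satisfies $a_K\tau'\le1$, and tends to $+\infty$ at $b$.

Let $\eta$ be smooth and nonincreasing, equal to $1$ on $]-\infty,0]$ and to $0$ on $[1,+\infty[$. Put

$$\psi(s,p)=\eta(\tau(p)-s)\quad\text{for }p<b,\qquad\psi(s,p)=0\quad\text{for }p\ge b.$$

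This function vanishes near each point of the line $p=b$, so it is smooth. For $p<b$,

$$\partial_s\psi+a_K\partial_p\psi=\eta'\cdot(a_K\tau'-1)\ge0.$$

Also $\psi\le1$, $\psi(s,1)=0$ and $\psi(0,-1)=1$. Hence $\psi-s$ is a subsolution, and $D_\infty=1$. □

## 5 Nonexistence of a Borel primal

We use the boundedness theorem for the Cantor-Bendixson rank [10, Theorems 34.10 and 35.23]: *if an analytic subset of $\mathcal K$ consists of countable sets, then their ranks are bounded by a countable ordinal.*

*Proof of Corollary 1.* Let $K_0=\{0^\infty\}$. For a countable ordinal $\alpha>0$, let $(\alpha_n)$ list each smaller ordinal infinitely often, and put

$$K_\alpha=\{0^\infty\}\cup\bigcup_n\{0^n1\beta:\ \beta\in K_{\alpha_n}\}.$$

By induction, $K_\alpha$ is a compact subset of $Q$, contains no strictly increasing sequence, and has a nonempty $\alpha$-th derivative.

In Theorems 1, 2(b) and 3, the gap occurs exactly when $K$ is, respectively, contained in $Q$, countable, or without a strictly increasing sequence. Each of these three families consists of countable sets and contains every $K_\alpha$. So none of them is analytic. In Theorem 2(c), the preimage of the gap set under the Borel map $K\mapsto\lambda(K)$ is the second family. That gap set is therefore not analytic either.

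In each case the minimum cost is a constant $M$, and the gap set is $\{D<M\}$. Hence $D$ is not Borel. If $(W,J)$ were a Borel primal, $\{D<M\}$ would be the projection of the Borel set $\{J<M\}$, and so would be analytic. □

*Proof of Corollary 2.* The set in question is the projection of a Borel set of pairs $(f,\varphi)$ in a Polish space, so it is analytic. After an affine normalization of $\varphi$, Theorem 1 shows that $f_K$ belongs to it exactly when $K\not\subset Q$. By Hurewicz's theorem [10, Section 27.B], the set of such $K$ is complete analytic. □
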